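# The Cost Of Encoding Free Variables Of MSO Formulas In Decision Diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract.** The models of a monadic second order (MSO₂) formula have a sentential decision diagram (SDD) of linear size on graphs of bounded treewidth, and an ordered binary decision diagram (OBDD) of linear size on graphs of bounded pathwidth. These diagrams spend $n$ bits on a variable that holds one of $n$ vertices. We ask whether another encoding can do better. We allow every injective binary encoding, provided that all free variables share it and the diagram rejects invalid codes. For every $d$, we give a formula with $O(d)$ free vertex variables whose SDDs have size $\Omega(n(n/\ell)^d)$ on some graphs of pathwidth 1, under every encoding of length $\ell$. Linear size therefore requires $\Omega(n)$ bits per variable. On some trees, the OBDDs of the same formula have size $\Omega(n\log^d n)$ under every encoding. Both exponents are optimal up to a constant factor in terms of the number of free variables. Finally, a formula with $O(d)$ free set variables needs OBDDs of size $n^{dw}$ on some graphs of treewidth at most $w$, however the sets are encoded.

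## 1 Introduction

An MSO₂ formula with free variables describes a family of solutions in a graph, such as the triples of vertices that lie on a common cycle. Kučera and Martinek (2026) studied decision diagrams that store all these solutions. They obtained SDDs of fixed parameter linear size for treewidth and OBDDs of fixed parameter linear size for pathwidth. Using a result of Razgon (2014), they also showed that OBDDs can need size $\Omega(n^{w/4})$ for treewidth $w$. Related upper bounds were proved by Amarilli, Bourhis and Senellart (2016) and by Bova and Szeider (2017).

A decision diagram reads bits, so the values of the variables have to be encoded. Kučera and Martinek encode a set by its characteristic vector, and a vertex by the characteristic vector of its singleton (the *one-hot* encoding). They require the diagram to reject all other assignments, so that its models can be counted and enumerated in place of those of the formula. The one-hot encoding looks wasteful, since $\lceil\log n\rceil$ bits suffice to name a vertex. This raises two questions. Do the upper bounds survive with shorter codes? Can a better encoding remove the lower bound for OBDDs?

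We answer both questions negatively, for injective encodings shared by all free variables. Linear size requires codes of length $\Omega(n)$. Codes of length $n^{1-\varepsilon}$ rule out every bound $f(|\varphi|)\,n^{O(1)}$, even for SDDs on graphs of pathwidth 1. For OBDDs and bounded treewidth, every encoding loses, in the worst case, a polylogarithmic factor on vertex variables and a polynomial factor on set variables. For vertex variables we also give upper bounds of the same form.

The closest work concerns the adjacency relation of a graph. Nunkesser and Woelfel (2005) bounded its OBDD size for several graph classes, and their lower bounds count the graphs in the class. There are only $2^{O(n)}$ trees up to isomorphism, so counting alone cannot give a superlinear bound for them. Meer and Rautenbach (2006) represented adjacency for bounded treewidth with $O(\log n)$ bits per vertex and $O(\log n)$ nodes. Such diagrams cannot in general reject invalid codes (see Section 9.2).

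Our result on set variables has a qualitative predecessor. Colcombet and Löding (2007) proved, roughly, that if automata running on a tree can present the lattice of finite subsets of a structure together with its relations, then the structure is interpretable in that tree. Tsankov (2011) used Freiman's theorem to exclude automatic presentations. To obtain polynomial size bounds, we use the polynomial Freiman–Ruzsa theorem of Gowers, Green, Manners and Tao (2025).

All our lower bounds for arbitrary encodings rest on one reduction. A diagram may arrange the bits of different variables in unrelated ways. We show that a majority vote among the variables yields a single arrangement whose local ranks are small roots of the local sizes of the diagram.

Section 2 collects the tools and Section 3 states the results. The reduction is described in Section 4. Section 5 proves the upper bounds, and Sections 6–8 prove the lower bounds. Sections 9 and 10 contain further notes and open questions.

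## 2 Background

Logarithms are binary. Ranks and vector spaces are over $\mathbb F_2$.

### 2.1 Graphs And Formulas

Throughout, $G=(V,E)$ is a simple graph and $n=|V|$. We use treewidth, pathwidth, nice decompositions and MSO₂ as in Kučera and Martinek (2026). A *boundary edge* of $A\subseteq V$ has exactly one end in $A$.

A *vertex formula* has only vertex object variables free. A *set formula* has only vertex set variables free. Bound variables are unrestricted.

Let $\varphi$ be a vertex formula. Two assignments of the same subset of its free variables to vertices of $A$ are *interchangeable* if they give $\varphi$ the same value under every assignment of the other free variables to $V\setminus A$. We use the following consequence of the composition theorem for MSO₂ (see Makowsky, 2004).

**Fact 1.** If the boundary edges of $A$ can be covered by $b$ vertices, then the partial assignments into $A$ form at most $q$ classes of interchangeable assignments, where $q$ is computable from $|\varphi|$ and $b$.

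Let $T_h$ be the complete binary tree with $2^h$ leaves. The next counting argument is familiar from the isoperimetry of trees (see Bharadwaj and Chandran, 2010).

**Lemma 1.** There is $\eta>0$ such that, for all large $h$, the vertex sets of $T_h$ with at most $\eta h$ boundary edges have at most $2^{h/2}$ different sizes.

*Proof.* The indicator of such a set is a signed sum of indicators of subtrees, one for each boundary edge and possibly one for the root. Its size is thus a sum of at most $r=\lfloor\eta h\rfloor+1$ of the numbers $\pm(2^j-1)$, $1\le j\le h+1$, with repetitions allowed. There are at most $\binom{2h+2+r}{r}$ such sums, which is at most $2^{h/2}$ for small $\eta$ and large $h$. ∎

### 2.2 Decision Diagrams

A *v-tree* is a binary tree whose leaves are Boolean variables. An *SDD* (Darwiche, 2011) is a constant, a literal, or a *decomposition* $\bigvee_i(p_i\wedge s_i)$ attached to an inner node of the v-tree. The *primes* $p_i$ are SDDs attached within the left subtree, and the *subs* $s_i$ are SDDs attached within the right subtree. Every assignment satisfies exactly one prime, so the decomposition computes $\sum_i p_is_i$ over $\mathbb F_2$. The size is the total number of terminals and prime–sub pairs, with shared parts counted once.

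An OBDD can be viewed as an SDD whose v-tree is right-linear, with its decision nodes as decompositions. Its size is its number of nodes. For a fixed order, the smallest OBDD has one node labeled $z$ for each subfunction that arises by fixing the variables before $z$ and that depends on $z$.

### 2.3 Combinatorial Tools

Given a nonempty family of words in $\{0,1\}^\ell$ and $S\subseteq[\ell]$, let $\pi(S)$ be the number of distinct restrictions of these words to $S$.

**Fact 2** (Shearer's inequality; Chung, Graham, Frankl and Shearer, 1986). If every element of $S$ lies in at least $c$ of the sets $A_1,\dots,A_r$, then $\pi(S)^c\le\prod_j\pi(A_j)$.

**Fact 3** (Gowers, Green, Manners and Tao, 2025, Theorem 1.2). If $\emptyset\ne K\subseteq\mathbb F_2^n$ and $|K+K|\le\rho|K|$, then $K$ is covered by at most $2\rho^{12}$ cosets of a subspace $H$ with $|H|\le|K|$.

**Lemma 2.** If vectors with at most $s$ ones each span a space of dimension at most $\rho$, then the union of their supports has size at most $\rho s$.

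*Proof.* Choose a basis among the vectors. Its supports cover all the others. ∎

## 3 Our Results

Let $\Omega=V$ for a vertex formula and $\Omega=2^V$ for a set formula.

**Definition 1** (Encoded models). An *encoding of length* $\ell$ is an injection $e:\Omega\to\{0,1\}^\ell$. Its values are called *codes*. If $\varphi$ has $m$ free variables, then $\mathcal F^e_{\varphi,G}$ is the Boolean function on $m\ell$ bits whose models are exactly the tuples $(e(v_1),\dots,e(v_m))$ with $G\models\varphi(v_1,\dots,v_m)$.

The encoding may depend on both $G$ and $\varphi$, and need not be efficiently computable. Characteristic vectors give the function $\mathcal F_{\varphi,G}$ of Kučera and Martinek (2026). Our first theorem trades code length for size.

**Theorem 1.** There is a computable function $f$ with the following property. Let $\varphi$ be a vertex formula with $m\ge1$ free variables, let $G$ have $n\ge2$ vertices and treewidth $w$, and let $\ell$ be an integer with $2\log n\le\ell\le n$. For some encoding $e$ of length at most $\ell$, the function $\mathcal F^e_{\varphi,G}$ has

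- an SDD of size at most $f(w+|\varphi|)\cdot n\,(n/\ell)^{m-1}$, and
- an OBDD of size at most $f(w+|\varphi|)\cdot n\,\bigl((n/\ell)\log n\bigr)^{m-1}$.

If $w$ is the pathwidth instead, then some encoding of length at most $\ell$ gives an OBDD within the first bound.

Neither the power of $n/\ell$ nor the power of $\log n$ can be avoided.

**Theorem 2.** For every integer $d\ge1$, there are a vertex formula $\varphi_d$ with $O(d)$ free variables and a constant $c_d>0$ such that the following holds. For every sufficiently large $n$, there is an $n$-vertex tree $G$ of pathwidth 1 such that, for every encoding $e$ of any length $\ell$, every SDD for $\mathcal F^e_{\varphi_d,G}$ has size at least $c_d\,n\,(n/\ell)^d$.

**Theorem 3.** For every $d\ge1$ and every sufficiently large $h$, there is a tree $G$ with $n=\Theta(2^h)$ vertices such that, for every encoding $e$, every OBDD for $\mathcal F^e_{\varphi_d,G}$ has size at least $nh^d/2=\Omega(n\log^d n)$.

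For the one-hot encoding we determine the exponent exactly.

**Theorem 4.** Under the one-hot encoding, a vertex formula $\varphi$ with $m\ge2$ free variables has OBDDs of size at most $f(w+|\varphi|)\cdot n\log^{m-1}n$ on graphs with $n\ge2$ vertices and treewidth $w$. For each $m\ge2$, some such formula needs size $\Omega(n\log^{m-1}n)$ on complete binary trees.

For set variables, the obstruction to fixed parameter size persists under all encodings.

**Theorem 5.** For every $d\ge1$, there is a set formula $\psi_d$ with $O(d)$ free variables such that the following holds. For every $w\ge1$, there are infinitely many graphs $G$ of treewidth at most $w$ such that, for every encoding $e$, every OBDD for $\mathcal F^e_{\psi_d,G}$ has size at least $n^{dw}$.

## 4 From Decision Diagrams To Layouts

Fix a vertex formula or a set formula $R$ with $a\ge3$ free variables, which has a model in $G$. Fix also an encoding $e$ of length $\ell$, and write $R^e=\mathcal F^e_{R,G}$. From now on, $\pi$ refers to the family of codes.

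### 4.1 Layouts

For $S^1,\dots,S^a\subseteq[\ell]$, view $R^e$ as a matrix. Its rows assign the positions $S^i$ of the $i$-th argument, for every $i$, and its columns assign the remaining bits. Let $\operatorname{rk}(S^1,\dots,S^a)$ be the rank of this matrix, and let $\operatorname{rk}(S)=\operatorname{rk}(S,\dots,S)$.

**Definition 2** (Layout). A *layout* of $e$ is a rooted tree with at most two children per node, whose nodes $t$ carry disjoint, possibly empty *blocks* $L_t$ with union $[\ell]$. Let $S_t$ be the union of the blocks in the subtree of $t$. The *width* of $t$ is
$$\omega_t=\max\{\pi(L_t),\operatorname{rk}(S_t)\}.$$

In a *path layout*, every node has at most one child. We then number the nodes $1,2,\dots$ from the leaf and put $S_0=\emptyset$. A *class at time* $t$ is a maximal subset of $\Omega$ whose codes agree on $S_t$.

### 4.2 The Formula

We give each element of $\Omega$ a *level*. The level of a set is its size. For vertex formulas, we only consider trees with exactly one vertex of degree at least five. This vertex is the *root*, and the level of a vertex is its distance from the root. In both cases exactly one element has level 0, and for each fixed $j$ there is an MSO₂ formula $\delta_j(y)$ saying that $y$ has level $j$.

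Fix $k\ge2$ and put $r=ak$. A *test* is a formula in the variables $x_1,\dots,x_{2r+2}$. It requires two of them to have level 0, and it does one of the following with the other $2r$:

- it splits them into $r$ pairs and requires equality within each pair;
- it splits them into $2k$ ordered $a$-tuples and requires $R$ of each tuple.

Let $\theta_1,\dots,\theta_p$ be all the tests, and define
$$\Phi_{R,k}\;:=\;(y_1=y_2)\wedge(y_2=y_3)\wedge\bigvee_{j=1}^p\bigl(\delta_j(y_1)\wedge\theta_j\bigr).$$
This formula has $2ak+5$ free variables.

**Lemma 3** (Reduction). Suppose that $\Omega$ has elements of all levels $0,\dots,p$. If $\mathcal F^e_{\Phi_{R,k},G}$ has an SDD of size $\sigma$, then $e$ has a layout with at most $(2ak+5)\ell$ nodes and
$$\sum_t\omega_t^{k/4}\le2\sigma.$$
If it has an OBDD of size $\sigma$, then the same holds with a path layout.

The rest of this section proves the lemma. Write $F=\mathcal F^e_{\Phi_{R,k},G}$.

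### 4.3 Ranks At A Node Of The V-Tree

If the v-tree has dummy variables, set them to 0, delete their leaves and contract the nodes left with one child. For an inner node $t$, let $s_t$ count the distinct functions computed within the diagram that depend only on bits below $t$, and on at least one bit below each child of $t$. Such a function determines $t$ and is computed by a decomposition. Hence
$$\sum_ts_t\le\sigma.\tag{1}$$

Fix $t$ and choose bits $\beta_1,\beta_2$, one below each child. Choose a set $I\subseteq[2r+2]$ of size $2r$ such that neither bit belongs to a variable $x_i$ with $i\in I$. Let $S^i\subseteq[\ell]$ be the set of positions of $x_i$ that lie below $t$.

**Claim 1.** For every partition of $I$ into pairs, $\prod\pi(S^i\triangle S^j)\le s_t$. For every partition of $I$ into ordered $a$-tuples, $\prod\operatorname{rk}(S^{i_1},\dots,S^{i_a})\le s_t$. The products range over the parts.

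*Proof.* We can write $F=\sum_g g\,h_g$, where each $g$ is the constant 1 or is computed within the diagram from bits below $t$, and $h_g$ depends only on the other bits. This follows by induction over the diagram: in a decomposition $\sum p_is_i$ attached above $t$, one factor of each product has no bit below $t$.

Let $F'$ be the sum of the four restrictions of $F$ obtained by fixing $\beta_1$ and $\beta_2$. This summation cancels every term whose factor $g$ does not depend on both bits. So the matrix of $F'$, with the bits below $t$ indexing the rows, has rank at most $s_t$.

Let $\theta_j$ be the test given by the partition. In $F'$, fix the remaining bits of $y_1,y_2,y_3$ according to the code of one element of level $j$. Fix the remaining bits of the two variables $x_i$, $i\notin I$, according to the code of the element of level 0. One of $y_1,y_2,y_3$ contains neither $\beta_1$ nor $\beta_2$, and is thus completely fixed. The formula then forces the values of $\beta_1$ and $\beta_2$, so only one of the four summands survives.

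The resulting submatrix is the Kronecker product of the matrices of the equalities, or of the copies of $R^e$, in $\theta_j$. The product of their ranks is therefore at most $s_t$.

It remains to show that the matrix of $x_i=x_j$ has rank at least $\pi(S^i\triangle S^j)$. Take one code for each restriction to $S^i\triangle S^j$. Assigning such a code to both variables selects a row and a column. These rows and columns form an identity matrix, because combining two different codes makes $x_i$ and $x_j$ differ at a position of $S^i\triangle S^j$. ∎

In particular $s_t\ge1$. Put $\lambda_t=\log s_t$. Averaging Claim 1 over all partitions gives
$$\mathbb E\log\pi(S^i\triangle S^j)\le\frac{\lambda_t}{r},\qquad \mathbb E\log\operatorname{rk}(S^{i_1},\dots,S^{i_a})\le\frac{\lambda_t}{2k},\tag{2}$$
where the indices are uniformly random distinct elements of $I$.

### 4.4 The Majority Layout

Every position in $[\ell]$ has one copy in each of $x_1,\dots,x_{2r+2}$. Let $S_t$ be the set of positions with at least $r+2$ copies below $t$. This set is empty at a leaf and equals $[\ell]$ at the root. If $t$ has children $t_1,t_2$, then $S_{t_1}$ and $S_{t_2}$ are disjoint subsets of $S_t$.

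The inner nodes of the v-tree, with the blocks $L_t=S_t\setminus(S_{t_1}\cup S_{t_2})$, thus form a layout with fewer than $(2ak+5)\ell$ nodes. For an OBDD it is a path layout. We now bound its widths.

**Ranks.** Let $i\in I$. A position of $S^i\triangle S_t$ lies in $S^i\triangle S^j$ for at least $r-1$ indices $j\in I$. Fact 2 and (2) give
$$\mathbb E\log\pi(S^i\triangle S_t)\le\frac{2r-1}{r-1}\cdot\frac{\lambda_t}{r}\le\frac{3\lambda_t}{r}.\tag{3}$$
We also have
$$\operatorname{rk}(S_t)\le\operatorname{rk}(S^{i_1},\dots,S^{i_a})\prod_{j=1}^a\pi(S^{i_j}\triangle S_t).\tag{4}$$
To see this, split $R^e$ into summands according to the restriction of its $j$-th argument to $S^{i_j}\triangle S_t$, for every $j$. Since $R^e$ vanishes on invalid codes, the product in (4) bounds the number of nonzero summands. Within one summand, the bits that remain free are divided in the same way by both matrices in (4). So each summand has rank at most $\operatorname{rk}(S^{i_1},\dots,S^{i_a})$.

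Take logarithms in (4) and average. By (2) and (3),
$$\log\operatorname{rk}(S_t)\le\frac{\lambda_t}{2k}+\frac{3a\lambda_t}{r}\le\frac{4\lambda_t}{k}.$$

**Blocks.** Let $U_t$ be the set of positions with between $(r+2)/2$ and $r+1$ copies below $t$. It is empty at a leaf, and $L_t\subseteq U_{t_1}\cup U_{t_2}$.

Let $t$ be an inner node. Since $r\ge6$, a position of $U_t$ lies in at least $r/3$ of the $2r$ sets $S^i$, $i\in I$, and outside at least $r/3$ of them. So it lies in $S^i\triangle S^j$ for at least $5r^2/9$ unordered pairs, out of fewer than $2r^2$. Fact 2 and (2) give
$$\log\pi(U_t)\le\frac{18\lambda_t}{5r}\le\frac{2\lambda_t}{k}.$$

Put $s_t=1$ for leaves. Then $\pi(L_t)\le(s_{t_1}s_{t_2})^{2/k}$, and so $\omega_t^{k/4}\le\max\{s_t,s_{t_1},s_{t_2}\}$. This maximum is attained at an inner node, and each inner node occurs in at most two of the maxima. Lemma 3 now follows from (1). ∎

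## 5 Upper Bounds For Vertex Variables

We prove Theorem 1 and the first part of Theorem 4. Constants hidden by $O(\cdot)$ in this section are computable from $w+|\varphi|$.

### 5.1 The Encoding

Take a nice tree decomposition of $G$ and attach each vertex as a leaf to the node that forgets it. After pruning and contracting, we have a binary tree with leaf set $V$. For each node $u$, the boundary edges of the set $V_u$ of leaves below $u$ are covered by at most $w+1$ vertices. If we start from a path decomposition, then every inner node has a leaf child.

Let $1\le N\le n$. Mark every $N$-th leaf in the left-to-right order, all lowest common ancestors of marked leaves, and the root. The marked nodes form a tree $M$ with at most $2n/N$ nodes and at most two children per node.

The *piece* $P_u$ of $u\in M$ is $V_u$ without the sets $V_{u'}$ of its children in $M$. A piece is a marked leaf or a union of at most three intervals of unmarked leaves. Thus $|P_u|\le3N$.

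The code of a vertex consists of its *index* within its piece, written with $\lceil\log3N\rceil$ bits, and a one-hot code of the piece among the nonempty pieces. Take $N=\lceil8n/\ell\rceil$. If $\ell\ge12$, the length is at most $\ell/4+\log n+3\le\ell$. If $\ell<12$, then $n<64$ and Theorem 1 is trivial.

Both diagrams begin with a complete decision tree on the index bits, which has $O(N^m)$ leaves. At each leaf, it remains to represent a function $F'$ of the $O(n/N)$ piece bits. There, every free variable has at most one possible value in each piece.

### 5.2 The SDD

Build a v-tree along $M$: at $u$, join the v-trees of the children, and then add a v-tree for the $m$ bits of $P_u$ if $P_u$ is nonempty. This v-tree does not depend on the indices.

Each of its nodes either lies within one piece, or holds the bits of a set $V_u$ or of a union of two such sets. By Fact 1, fixing the bits below a node gives $O(1)$ subfunctions of $F'$. Group these assignments by their subfunction. The group of an assignment at an inner node is determined by the groups of its two halves.

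As in Bova and Szeider (2017), create an SDD for every union of groups at every node. Its primes are the groups of the left child, and its subs are unions of groups of the right child. This represents $F'$ in size $O(n/N)$. Placing the index bits on a right-linear path above this v-tree gives an SDD of size $O(nN^{m-1})$.

### 5.3 The OBDD

Order the pieces by a postorder traversal of $M$ that visits the child with the larger set $V_u$ first. A child visited second has at most half the vertices of its parent. So the union $A$ of an initial segment of pieces is a disjoint union of at most $z$ sets $V_u$, where $z=1+\log n$. For a path decomposition, a child visited second is a leaf, and we can take $z=2$.

Consider an assignment to the bits of $A$ that gives a nonzero subfunction of $F'$. It places some $j$ variables in $A$. The subfunction is determined by which variables lie in each set $V_u$, together with the class from Fact 1 in each occupied set. Indeed, interchangeable assignments can be swapped one set at a time. This leaves $O(z^j)$ subfunctions. For $j=m$ there is at most one, which requires all later bits to be zero.

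Hence there are $O(z^{m-1})$ subfunctions between pieces, and at most $2^m$ times as many within a piece. The total size is $O(nN^{m-1}z^{m-1})$, which proves Theorem 1.

For $N=1$, the nonempty pieces are singletons and the index can be omitted. This is the one-hot encoding, so the upper bound of Theorem 4 follows as well. ∎

## 6 A Lower Bound For SDDs And Short Codes

In this section and the next, $R(x,y,z)$ says that $z$ is a descendant of the lowest common ancestor of $x$ and $y$. Every vertex counts as its own descendant. This relation is MSO₂-definable in the trees of Section 4.2. We put
$$\varphi_d=\Phi_{R,k},\qquad k=80d+104.$$

The *weight* of a layout is $\sum_t\omega_t^6$. A layout of small weight gives a short description of the tree, in the hierarchical tensor format of Hackbusch and Kühn (2009).

**Lemma 4.** Up to isomorphism, at most $2^{O(W)}$ rooted trees have an encoding with a layout of weight at most $W$.

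*Proof.* Name the restrictions of the codes to $L_t$ by the letters $1,\dots,\pi(L_t)$. Each vertex becomes a word with one letter per node. View $R$ as a function on triples of words, equal to zero unless all three are vertices. This function determines the tree up to isomorphism: $R(z,z,z)$ identifies the vertices, and $R(x,x,z)$ is the descendant relation.

Let $\mathcal U_t$ be the span of the functions obtained from $R$ by fixing, in all three arguments, the letters outside the subtree of $t$. Its dimension is $\operatorname{rk}(S_t)\le\omega_t$. Choose a basis of every $\mathcal U_t$. At the root, the basis consists of $R$ alone.

Take a basis function of $\mathcal U_t$ and fix its three letters at $t$. If we further fix the letters in the subtree of one child, we get a function in the space of the other child. So the function lies in $\mathcal U_{t_1}\otimes\mathcal U_{t_2}$, where a missing child contributes the constants and has width 1. The basis at $t$ is therefore determined from the bases at its children by at most
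$$\omega_t^4\,\omega_{t_1}\omega_{t_2}\le\omega_t^6+\omega_{t_1}^6+\omega_{t_2}^6$$
bits. Together with the shape of the layout, the alphabet sizes and the dimensions, this describes $R$ in $O(W)$ bits. ∎

*Proof of Theorem 2.* Take a path $v_0,\dots,v_j$ with $j=n-5-\lfloor n/3\rfloor$. Attach four leaves to $v_0$, and one leaf to each of $\lfloor n/3\rfloor$ chosen vertices among $v_1,\dots,v_{j-1}$. The result has $n$ vertices, pathwidth 1 and root $v_0$.

The numbers of vertices on the levels determine the choice, so we get $2^{\Omega(n)}$ nonisomorphic trees. By Lemma 4, there is an absolute constant $c>0$ such that, for one of these trees, every layout of every encoding has weight at least $cn$.

For large $n$, Lemma 3 applies to this tree. Since $k/4\ge6(d+1)$, convexity shows that an SDD of size $\sigma$ satisfies
$$2\sigma\ge\sum_t(\omega_t^6)^{d+1}\ge\frac{(cn)^{d+1}}{\bigl((6k+5)\ell\bigr)^d}.$$
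This is the required bound. ∎

## 7 Lower Bounds For OBDDs And Vertex Variables

### 7.1 The One-Hot Encoding

*Proof of the lower bound in Theorem 4.* Let the formula say that $x_1,\dots,x_m$ are pairwise distinct and nonadjacent, and let $G=T_h$. Fix an order of the bits $[x_i=v]$.

For a proper prefix of the order, let $A$ be the set of vertices whose $m$ bits all lie in the prefix. The size of $A$ takes every value from 0 to $n-1$. By Lemma 1, there are at least $n-2^{h/2}$ prefixes for which $A$ has more than $\eta h$ boundary edges. Fix one of them.

The outer end of each boundary edge has an unread bit. By the pigeonhole principle and the bounded degree, there are an index $j$ and an induced matching $u_1v_1,\dots,u_zv_z$ of size $z=\Omega(h/m)$ such that every $u_i$ lies in $A$ and every bit $[x_j=v_i]$ is unread.

For each $I\subseteq[z]$ of size $m-1$, place the variables other than $x_j$ on the vertices $u_i$, $i\in I$, and set the rest of the prefix to zero. The resulting subfunction accepts the completion $x_j=v_i$ exactly when $i\notin I$. For large $h$, we thus get $\binom{z}{m-1}$ distinct nonzero subfunctions.

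Each of them depends on the next bit, because flipping one bit of a model produces an invalid code. Summing over the prefixes gives $\Omega(n\log^{m-1}n)$ nodes. ∎

### 7.2 Arbitrary Encodings

Attach three leaves to the root of $T_h$, and attach a path of 0, 1, 2 or 3 new vertices to each leaf of $T_h$. Then $2^{h+1}\le n\le6\cdot2^h$. There are $4^{2^h}$ choices, and $T_h$ has fewer than $2^{2^h}$ automorphisms. So we get at least $2^{2^h}$ isomorphism types.

By Lemma 4, we can fix such a tree $G$ for which every layout of every encoding has weight at least $cn$, where $c>0$ is absolute. Put $b=\lfloor h^{1/20}\rfloor$, and call a layout node *wide* if $\omega_t>b$.

**Lemma 5.** For large $h$, every path layout of every encoding of $G$ satisfies $\sum_{t\text{ wide}}\omega_t^6\ge n/h$.

*Proof.* Suppose otherwise, and put $s=b^7$. We find a large set $X$ of vertices on which the encoding behaves like the one-hot encoding. We then show that $X$ forces many wide nodes.

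**Step 1: many nodes split a class.** Call $t$ *active* if some class at time $t-1$ splits at time $t$. Delete the inactive nodes and the positions in their blocks. The encoding remains injective, since two codes first differ at an active node.

The new function $R^e$ is obtained from the old one by summing over the deleted bits, because every shortened code has exactly one valid extension. Such a summation does not increase any rank. The choice of $G$ therefore gives $\sum_{t\text{ active}}\omega_t^6\ge cn$. Wide nodes contribute less than $n/h$, so for large $h$ there are at least $3n/s$ active nodes.

**Step 2: the set $X$.** Discard the nodes at which more than $s$ classes split. There are at most $n/s$ of them, since there are never more than $n$ classes.

Discard also the nodes at which some class splits into at least two parts of size greater than $s$. The classes of size greater than $s$, over all times, form a tree under inclusion with at most $n/s$ leaves. So this discards at most $n/s$ further nodes.

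At each remaining active node, choose a vertex in a part of size at most $s$ of a splitting class. A vertex is chosen at most $s$ times, because its class shrinks each time. Keeping one node per vertex, we obtain a set $X$ with $|X|\ge n/s^2$ and distinct times $t(v)$, $v\in X$, such that:

- at time $t(v)$, at most $s$ classes split, and the class of $v$ is one of them;
- from time $t(v)$ on, the class of $v$ has at most $s$ elements.

Write $X_{\le t}=\{v\in X:t(v)\le t\}$ and $X_{>t}=X\setminus X_{\le t}$.

**Step 3: an upper bound on rank.** Fix a time $t$ and a vertex $u$. We show that
$$\operatorname{rank}\bigl(R(u,v,v')\bigr)_{v\in X_{\le t},\,v'\in X_{>t}}\le\omega_t^4s^2.\tag{5}$$
Split every code into its *prefix* on $S_t$ and its *suffix*. Let $C[p,q]=1$ if the prefix $p$ and the suffix $q$ form a code. Fixing the first two arguments of $R$ to the root shows that $C$ has rank at most $\omega_t$.

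The row of a vertex of $X_{\le t}$ has at most $s$ ones. By Lemma 2, these vertices have at most $\omega_ts$ distinct suffixes.

Now let $v'\in X_{>t}$. Choose a vertex that is separated from $v'$ at time $t(v')$, and let $q,q'$ be the suffixes of the two vertices. The coordinatewise product of the columns $q$ and $q'$ has a one at the prefix of $v'$. Every prefix in its support gives a different class that splits at time $t(v')$, so the support has size at most $s$. Products of two columns span a space of dimension at most $\omega_t^2$. By Lemma 2, the vertices of $X_{>t}$ have at most $\omega_t^2s$ distinct prefixes.

If $v$ and $v'$ have codes $pq$ and $p'q'$, we can write
$$R(u,v,v')=\sum_{j\le\omega_t}A_j(p,p')\,B_j(q,q').$$
Divide the matrix in (5) into at most $\omega_t^3s^2$ submatrices by fixing $q$ and $p'$. On each of them, every term of the sum has rank at most one. This proves (5). If $t$ is not wide, the bound is at most $b^{18}\le h^{0.9}$.

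**Step 4: a lower bound on rank.** Let $u$ be a node of $T_h$ of height $j$, where $h/2\le j<h$. Its set $V_u$ of descendants in $G$ has size less than $5\cdot2^j$. Put $X_u=X\cap V_u$, and call $u$ *dense* if $|X_u|\ge2^{j-1}/s^2$.

The nodes of height $j$ that are not dense hold at most $|X|/4$ elements of $X$. At most $2^{h/2}+3\le|X|/4$ vertices lie below no node of height $j$. Hence the dense nodes of height $j$ hold at least half of $X$.

Call $v\in X_u$ *central* in a dense node $u$ if each of $X_{\le t(v)}$ and $X_{>t(v)}$ contains at least a quarter of $X_u$. For large $h$, at least a third of $X_u$ is central. So at each height in our range, at least $|X|/6$ vertices are central.

Choose $J=\Omega(h/\log h)$ heights in this range, at mutual distance at least $\log(64s^2)$. By averaging, at least $|X|/12$ vertices are central at $J/12$ or more of these heights. Let $v$ be such a vertex, and let $u_1,\dots,u_z$ be the corresponding ancestors in ascending order.

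The spacing of the heights gives $|X_{u_i}|/4>|V_{u_{i-1}}|$. So for $2\le i\le z$, the set $V_{u_i}\setminus V_{u_{i-1}}$ contains vertices $v_i\in X_{\le t(v)}$ and $v_i'\in X_{>t(v)}$. The lowest common ancestor of $v$ and $v_i$ lies strictly above $u_{i-1}$ and not above $u_i$. Therefore $R(v,v_i,v_j')$ is true for $j<i$ and false for $j>i$.

The odd rows and the even columns contain a triangular matrix with unit diagonal, of order $\lfloor(z-1)/2\rfloor=\Omega(h/\log h)$. For large $h$ this exceeds $h^{0.9}$, so $t(v)$ is wide by Step 3.

We have found at least $|X|/12\ge n/(12h^{0.7})>n/h$ wide nodes, a contradiction. ∎

*Proof of Theorem 3.* Apply Lemma 3 to an OBDD of size $\sigma$. A wide node has $\omega_t\ge h^{1/20}$, and $k/4=6+20(d+1)$. Lemma 5 gives
$$2\sigma\ge h^{d+1}\sum_{t\text{ wide}}\omega_t^6\ge nh^d,$$
as required. ∎

## 8 A Lower Bound For OBDDs And Set Variables

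### 8.1 The Graphs And The Relation

Let $p=\lceil w/2\rceil$. The graph $G$ consists of $p$ copies of $T_h$, with corresponding vertices of consecutive copies joined by edges. Its maximum degree is at most five, and its treewidth is at most $2p-1\le w$.

Identify vertex sets with vectors in $\mathbb F_2^V$, and let $\Gamma$ be the adjacency matrix of $G$. In this section, $R(X,X',Y,Y',Z)$ says that
$$Z=X'+(X\cap Y)+(\Gamma X\cap Y').$$
A vertex lies in $\Gamma X$ if it has one, three or five neighbors in $X$. So a single MSO₂ formula defines $R$ for all $p$ and $h$.

The next lemma shows that a division of the code positions with small rank behaves like a division of the vertices with small boundary.

**Lemma 6.** Let $S\subseteq[\ell]$, and let $K$ be a largest family of sets whose codes agree on $S$. Put $\rho=\operatorname{rk}(S)$ and $\mu=3+37\log\rho$. Then some $B\subseteq V$ has at most $75\mu$ boundary edges and satisfies $0\le\log|K|-|B|\le\mu$.

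*Proof.* Fix $Y,Y'$, and let $L$ be the linear map $X\mapsto(X\cap Y)+(\Gamma X\cap Y')$. Consider the rows of the matrix of $R^e$ in which the first two arguments agree with $K$ on $S$, and the next two agree with the codes of $Y,Y'$. These rows differ only in the part belonging to $Z$.

Since the first four arguments determine $Z$, the rows have disjoint supports. So at most $\rho$ of them are nonzero. The codes of the sets in $K+LK$ thus have at most $\rho$ restrictions to $S$, and the maximality of $K$ gives
$$|K+LK|\le\rho|K|.\tag{6}$$

With $Y=V$ and $Y'=\emptyset$, this reads $|K+K|\le\rho|K|$. By Fact 3, $K$ is covered by at most $M=2\rho^{12}$ cosets of a subspace $H$, and $|H|\le|K|\le M|H|$. Some translate of $K$ therefore meets $H$ in a set $K'$ of size at least $|H|/M$.

For any $L$ as above, the map $(x,x')\mapsto x'+Lx$ from $H\times H$ onto $H+LH$ has fibers of equal size. The image of $K'\times K'$ thus has density at least $M^{-2}$. It also lies in a translate of $K+LK$. By (6), $|H+LH|\le M^3\rho|H|$, that is,
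$$\dim(H+LH)\le\dim H+\mu.\tag{7}$$

Choose $B\subseteq V$ of size $\dim H$ such that $H$ projects onto the coordinate subspace $W=\mathbb F_2^B$. Then $0\le\log|K|-|B|\le\log M\le\mu$.

Apply (7) with $Y=B$ and $Y'=\emptyset$. It shows that $H_0=H\cap W$ has codimension at most $\mu$ in $W$. Then apply (7) with $L=\Gamma$ to obtain
$$\dim(W+\Gamma W)\le\dim(H_0+\Gamma H_0)+2\mu\le|B|+3\mu.$$
Hence the submatrix of $\Gamma$ with rows $V\setminus B$ and columns $B$ has rank at most $3\mu$. By Lemma 2, at most $15\mu$ vertices outside $B$ have a neighbor in $B$. Each of them is incident with at most five boundary edges. ∎

### 8.2 Proof Of The Lower Bound

*Proof of Theorem 5.* Let $\gamma=\eta/3000$, with $\eta$ from Lemma 1. We first show that, for large $h$, every path layout has a node of width greater than $2^{\gamma ph}$.

Suppose not. Let $\kappa_t$ be the logarithm of the size of a largest class at time $t$. This sequence decreases from $n$ to 0, in steps of size at most $\log\pi(L_t)\le\gamma ph$.

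For each node $t$, Lemma 6 applies with $\mu\le40\gamma ph$. It gives a set $B$ with at most $\eta ph$ boundary edges whose size is within $O(ph)$ of $\kappa_t$. Some copy of $T_h$ contains at most $\eta h$ of these edges. Moreover, the parts of $B$ in any two copies differ in size by at most $\eta ph$. By Lemma 1, every $\kappa_t$ is within $O(p^2h)$ of one of at most $2^{h/2}$ fixed numbers.

Since the steps are short, the same is true of every point of $[0,n]$. Thus $n=O(p^2h\,2^{h/2})$, which is false for fixed $p$ and large $h$.

Now put $k=\lceil16d/\gamma\rceil$ and $\psi_d=\Phi_{R,k}$. By Lemma 3, every OBDD has size at least
$$\tfrac12\,2^{\gamma phk/4}\ge\tfrac12\,2^{2dwh}.$$
Since $n\le p\,2^{h+1}$, this is at least $n^{dw}$ for large $h$. ∎

## 9 Additional Notes

### 9.1 Comparing The Bounds

Fix $d,w\ge1$ and let $2\log n\le\ell\le n$. Consider the best size achievable for $\varphi_d$ with codes of at most $\ell$ bits, in the worst case over graphs with at most $n$ vertices and treewidth at most $w$. Up to factors depending on $d$ and $w$, this size is
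$$n\,(n/\ell)^{\Theta(d)}\quad\text{for SDDs},\qquad n\,\bigl((n/\ell)\log n\bigr)^{\Theta(d)}\quad\text{for OBDDs}.$$
The upper bounds come from Section 5. The lower bound for OBDDs is the geometric mean of the bounds in Theorems 2 and 3.

### 9.2 The Role Of Consistency

The rejection of invalid codes is used in (4) and in Lemma 4. It also explains the contrast with Meer and Rautenbach (2006). An adjacency diagram that rejects invalid codes determines its tree up to isomorphism. There are $2^{\Omega(n)}$ trees, but only $2^{O(\log n\log\log n)}$ OBDDs with $O(\log n)$ nodes and variables. For most trees, diagrams of that size must therefore accept some invalid codes.

## 10 Conclusion

The one-hot encoding has optimal length, up to a constant factor, among shared injective encodings that give consistent diagrams of linear size. In the same setting, the gap between pathwidth and treewidth for OBDDs survives every change of encoding. It is polylogarithmic for vertex variables and polynomial for set variables.

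Three questions remain open. The constants relating $d$ to the number of free variables are large, and we do not know the exact exponents for optimal encodings. The trees in Theorems 2 and 3 are obtained by counting, and explicit examples would be desirable. Finally, the majority argument needs one encoding for all variables, so it does not settle whether a separate encoding for each variable could help.

## References

- Amarilli, A., Bourhis, P. and Senellart, P. (2016). Tractable lineages on treelike instances: limits and extensions. *PODS*. arXiv:1604.02761.
- Bharadwaj, B. V. S. and Chandran, L. S. (2010). Bounds on isoperimetric values of trees. *Discrete Mathematics*.
- Bova, S. and Szeider, S. (2017). Circuit treewidth, sentential decision, and query compilation. *PODS*. arXiv:1701.04626.
- Chung, F. R. K., Graham, R. L., Frankl, P. and Shearer, J. B. (1986). Some intersection theorems for ordered sets and graphs. *Journal of Combinatorial Theory, Series A* 43.
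- Colcombet, T. and Löding, C. (2007). Transforming structures by set interpretations. *Logical Methods in Computer Science* 3(2). arXiv:cs/0703039.
- Darwiche, A. (2011). SDD: a new canonical representation of propositional knowledge bases. *IJCAI*.
- Gowers, W. T., Green, B., Manners, F. and Tao, T. (2025). On a conjecture of Marton. *Annals of Mathematics* 201. arXiv:2311.05762.
- Hackbusch, W. and Kühn, S. (2009). A new scheme for the tensor representation. *Journal of Fourier Analysis and Applications* 15.
- Kučera, P. and Martinek, P. (2026). Parameterized complexity of representing models of MSO formulas. arXiv:2604.08707.
- Makowsky, J. A. (2004). Algorithmic uses of the Feferman–Vaught theorem. *Annals of Pure and Applied Logic* 126.
- Meer, K. and Rautenbach, D. (2006). On the OBDD size for graphs of bounded tree- and clique-width. *IWPEC*.
- Nunkesser, R. and Woelfel, P. (2005). Representation of graphs by OBDDs. *ISAAC*.
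- Razgon, I. (2014). On OBDDs for CNFs of bounded treewidth. *KR*. arXiv:1308.3829.
- Tsankov, T. (2011). The additive group of the rationals does not have an automatic presentation. *Journal of Symbolic Logic* 76. arXiv:0905.1505.
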